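\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sparse Approximation Bounds for ReLU Neural Networks\\ with the Optimal Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dm} showed that a function with finite $\mathcal{R},\mathcal{U}$-norm on a set $\mathcal{U}\subseteq\mathcal{B}_R(\R^d)$ can be approximated uniformly by a two-layer ReLU network of width $n$ with error $R\|f\|_{\mathcal{R},\mathcal{U}}/\sqrt n$. Discrepancy methods \citep{matousek,siegel} replace $n^{-1/2}$ by $C(d)\,n^{-1/2-3/(2d)}$, where the exponent is optimal and the constant $C(d)$ is left undetermined. We determine this constant for wide networks, and find that it tends to zero as the dimension grows. For all $d\ge4$ and $n\ge d^{3d}$, the worst-case error is
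\[
\frac{\sqrt{\log d}}{d^{3/4}}\; n^{-\frac12-\frac{3}{2d}}\;R\,\|f\|_{\mathcal{R},\mathcal{U}}
\]
up to absolute constant factors. The upper bound is attained by networks whose outer weights all have the same magnitude. The lower bound holds even if the $\ell^1$ norm of the outer weights may exceed the norm of $f$ by a factor $2^d$. The same order holds for the approximation of zonoids by zonotopes.
\end{abstract}

\section{Introduction}

A very wide two-layer ReLU network is conveniently modelled as an integral $\int(\ip{\omega}{x}-b)_+\,d\alpha(\omega,b)$ against a signed measure, with the total variation norm of $\alpha$ playing the role of the size of the weights \citep{bach}. \citet{ongie} expressed this norm through the Radon transform of the function being represented. \citet{dm} introduced a local version of it, the $\mathcal{R},\mathcal{U}$-norm, for functions that only have to be represented on a bounded open set $\mathcal{U}$.

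To return from the integral to a network that can be stored, one has to select finitely many neurons. Sampling $n$ of them at random gives an error of order $n^{-1/2}$ in every dimension. This is the mechanism behind the $L^2$ bounds of \citet{barron} and \citet{breiman}, and behind the uniform bound of \citet{dm}. A more careful selection gives the faster rate $n^{-1/2-3/(2d)}$, whose exponent cannot be improved \citep{blm,matousek,siegel}. These faster bounds treat $d$ as fixed and carry constants that depend on it. Since the gain $n^{-3/(2d)}$ is slow in high dimension, the constants matter. We ask for the order of the error as a function of both $n$ and $d$.

\textbf{Contributions}. We answer this question for all $d\ge4$ and $n\ge d^{3d}$. The answer is
\begin{equation}\label{eq:rate}
\eps_{n,d}:=\frac{\sqrt{\log d}}{d^{3/4}}\;n^{-\frac12-\frac3{2d}}.
\end{equation}
\begin{itemize}[leftmargin=5.5mm]
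\item In the main approximation theorem of \citet{dm}, the factor $n^{-1/2}$ can be replaced by an absolute constant times $\eps_{n,d}$, with no change in the form of the network (Theorem~\ref{thm:upper}). Thus the optimal exponent comes with a constant that decays in $d$. A constant of order $d^{-1/2}\sqrt{\log d}$ is available as soon as $n\ge C_0^d$, for an absolute $C_0$.
\item We prove a matching lower bound, including the factor $\sqrt{\log d}$ and with no logarithmic loss in $n$ (Theorem~\ref{thm:lower}).
\item We deduce that $\eps_{n,d}$ is also the exact order of the error in approximating zonoids by sums of $n$ segments (Corollary~\ref{cor:zonoid}).
\end{itemize}

\textbf{Additional related work}. \citet{li} extends the optimal rate in fixed dimension from $|t|$ to $|t|^p$. \citet{yangshi} study how the exponent changes under weighted constraints on general convex domains. The constants in both works depend on $d$ in an unspecified way. At the other end of the range of widths, \citet{rr} show that a number of segments linear in $d$ approximates any zonotope to a fixed relative accuracy.

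\section{Framework}

\subsection{Notation}

Throughout, $d\ge4$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. In particular, a factor $C^d$ absorbs any fixed power of $d$. We write $\mathcal{B}_R(\R^d)$ for the open Euclidean ball of radius $R$, and $\tau$ for the uniform probability measure on $\Sp^d\subseteq\R^{d+1}$. A cap of geodesic radius $r\le\pi$ has $\tau$-measure between $(cr)^d$ and $(Cr)^d$. Our bounds on the sizes of nets and separated sets follow from this by comparing volumes. One coordinate of a uniform point of $\Sp^m$ has density $\rho_m(t)\propto(1-t^2)^{(m-2)/2}$, and $\rho_m\le\rho_m(0)\asymp\sqrt m$ for $m\ge2$.

For a finite signed measure $\alpha$ on $\Sp^{d-1}\times[-R,R]$, we consider representations
\begin{equation}\label{eq:rep}
f(x)=\int(\ip{\omega}{x}-b)_+\,d\alpha(\omega,b)+\ip{v}{x}+v_0,\qquad x\in\mathcal{U}\subseteq\mathcal{B}_R(\R^d).
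\end{equation}

\subsection{Existing sparse approximation bounds}

Theorem 1 of \citet{dm} states that a continuous $f$ with finite $\mathcal{R},\mathcal{U}$-norm has a representation \eqref{eq:rep} with $\|\alpha\|_{\TV}=\|f\|_{\mathcal{R},\mathcal{U}}$. Their Theorem 2 gives a network
\begin{equation}\label{eq:net}
\tilde f(x)=\frac{\|\alpha\|_{\TV}}{n}\sum_{i=1}^n a_i(\ip{\omega_i}{x}-b_i)_++\ip{v}{x}+v_0,\qquad a_i\in\{\pm1\},
\end{equation}
such that
\begin{equation}\label{eq:dm}
\sup_{\mathcal{U}}|f-\tilde f|\le R\,\|\alpha\|_{\TV}\,n^{-1/2}.
\end{equation}
Building on \citet{kb}, their Proposition 2 obtains the factor $C\sqrt{d(d+\log n)}\,n^{-1/2-1/d}$ on the unit ball. The best known rate in $n$ is
\begin{equation}\label{eq:siegel}
\sup_{\mathcal{U}}|f-\tilde f|\le C(d)\,R\,\|\alpha\|_{\TV}\,n^{-\frac12-\frac3{2d}}.
\end{equation}
For $d\ge4$ it follows from the work of \citet{matousek} on zonoids, as observed by \citet{bach}. \citet{siegel} proved it in all dimensions, allowing unequal outer weights. Lower bounds with this exponent and a constant $c(d)$ are due to \citet{blm} for zonoids and, up to logarithms of $n$, to \citet{siegelxu} and \citet{siegel} for networks. We state our results in terms of \eqref{eq:rep}, and our proofs do not use any of these bounds.

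\subsection{Two tools: the spherical Radon transform and partial colorings}

For continuous $u$ on $\Sp^d$, let $\mathcal{F}u(y)$ be the mean of $u$ over the great sphere $\Sp^d\cap y^\perp$. The intersection inequality of \citet{busemann}, which holds for star bodies \citep{petty,rubin}, applied to the body with radial function $|u|^{1/d}$, reads
\begin{equation}\label{eq:busemann}
\|\mathcal{F}u\|_{L^{d+1}(\tau)}\le\|u\|_{L^{(d+1)/d}(\tau)}.
\end{equation}

\begin{lemma}[\citealp{lm}, Theorem 4]\label{lem:lm}
Let $y^0\in[-1,1]^N$. Let $(u_e)$ be vectors in $\R^N$ and let $t_e\ge0$ satisfy $\sum_e\exp(-t_e^2/16)\le N/16$. Then some $y\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\ip{y-y^0}{u_e}|\le t_e\|u_e\|$ for all $e$.
\end{lemma}
The original statement has finitely many vectors and gives $|y_i|\ge1-\delta$ for arbitrary $\delta>0$. By compactness one may take $\delta=0$ and countably many vectors.

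\section{Sparse approximation with a constant that decays in the dimension}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge4$ and let $f$ have a representation \eqref{eq:rep}. For every $n\ge d^{3d}$ there is a network $\tilde f$ of the form \eqref{eq:net}, with all $(\omega_i,b_i)$ in the support of $\alpha$, such that
\begin{equation}\label{eq:upper}
\sup_{x\in\mathcal{U}}|f(x)-\tilde f(x)|\le C\,\frac{\sqrt{\log d}}{d^{3/4}}\;n^{-\frac12-\frac3{2d}}\;R\,\|\alpha\|_{\TV}.
\end{equation}
For every $n\ge C_0^d$ the same holds with $d^{1/2}$ in place of $d^{3/4}$. The constants $C$ and $C_0$ are absolute.
\end{theorem}

With the measure supplied by \citet{dm}, the last factor in \eqref{eq:upper} is $\|f\|_{\mathcal{R},\mathcal{U}}$. The theorem then improves \eqref{eq:dm} by a factor of order $d^{-3/4}\sqrt{\log d}\;n^{-3/(2d)}$.

The shape of the bound can be anticipated. Polynomials of degree $k\asymp dn^{1/d}$ on $\Sp^d$ form a space of dimension at most $n$, so $n$ neurons can match them exactly. What is left of $|t|$ is a bump of height and width $1/k$. For uniformly distributed neurons it lives on a slab of measure $\sqrt d/k$, so its $L^2$ norm is $d^{1/4}k^{-3/2}$. Making the bound uniform over a net of $k^d$ inputs costs $\sqrt{\log(k^d/n)}\asymp\sqrt{d\log d}$. The product of these two factors with $n^{-1/2}$ is $\eps_{n,d}$.

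The difficulty is that the neurons may be far from uniform. Packing bounds based on the VC dimension, such as those used for \eqref{eq:siegel}, lead to the proportion $n^{-1/d}\asymp d/k$, whereas we need $\sqrt d/k$. We replace them by an incidence estimate. For an integer $k\ge d$, put
\[
\Psi_k(t)=\frac{1}{k(1+k|t|)},\qquad r=\frac dk,
\]
and partition $\Sp^d$ into the Voronoi cells of a maximal $r$-separated set. We call them $k$-cells.

\begin{proposition}\label{prop:incidence}
Let $M>0$, and let $\mu,\nu$ be nonnegative measures on $\Sp^d$ of mass at most $1$ that give mass at most $1/M$ to each $k$-cell. Then
\[
\iint\Psi_k(\ip{\theta}{x})^2\,d\mu(\theta)\,d\nu(x)\le C\kappa\,\frac{\sqrt d}{k^3}\Big(1+\frac{(k/d)^d}{M}\Big)^{\frac2{d+1}},
\]
where $\kappa=\sqrt d$ in general, and $\kappa=1$ if $M\ge C^dk^{(d+3)/2}$.
\end{proposition}

The proof treats low frequencies with \eqref{eq:busemann} and high frequencies with the double large sieve of \citet{bi}. Splitting an incidence count in this way is the high--low method of \citet{gsw}. Related bounds in fixed dimension appear in \citet{eit} and \citet{pst}.

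Cells of large mass can be removed at the price of a few linear constraints. To state this, we start from the Fourier series $|\sin v|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos 2lv}{4l^2-1}$ and define
\[
\psi_k(\sin v)=-\frac4\pi\sum_{k<2l\le2k}\frac{\cos2lv}{4l^2-1}.
\]
This is a polynomial of degree at most $2k$ in $t=\sin v$. Sums of consecutive terms $\cos 2lv$ are bounded by $1/|\sin v|$, so summation by parts gives, on $[-1,1]$,
\begin{equation}\label{eq:dyadic}
|\psi_k(t)|\le C\Psi_k(t),\qquad |t|=p_k(t)+\sum_{j\ge0}\psi_{2^jk}(t),
\end{equation}
where $p_k$ is a polynomial of degree at most $k$.

\begin{proposition}\label{prop:width}
Let $\theta_1,\dots,\theta_N\in\Sp^d$, let $X\subseteq\Sp^d$ be finite, and let $k\ge d$ and $m>0$. Put $u_x=(\psi_k(\ip{\theta_i}{x}))_{i\le N}$. There is a subspace $V\subseteq\R^N$ with $\dim V\le m$ such that
\[
\max_{x\in X}\frac1N\dist(u_x,V)^2\le C\kappa\,\frac{\sqrt d}{k^3}\Big(1+\frac{(k/d)^d}{m}\Big)^{\frac2{d+1}},
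\]
where $\kappa=\sqrt d$ in general, and $\kappa=1$ if $m\ge C^dk^{(d+3)/2}$.
\end{proposition}

Theorem~\ref{thm:upper} follows by repeatedly discarding half of the neurons according to a coloring of low discrepancy. This scheme is that of \citet{matousek}. Matching a polynomial part of $|t|$ exactly during the coloring is also done by \citet{li}. The proofs are in Appendix~\ref{app:upper}.

\section{The dependence on the dimension is optimal}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge4$, $n\ge d^{3d}$ and $R>0$. There is a finitely supported measure $\alpha$ on $\Sp^{d-1}\times[-R,R]$ with $\|\alpha\|_{\TV}\le1$ for which $f(x)=\int(\ip{\omega}{x}-b)_+\,d\alpha$ has the following property. Every network
\[
g(x)=\sum_{j=1}^n q_j(\ip{\omega_j}{x}-b_j)_++\ip{v}{x}+v_0,\qquad \|\omega_j\|=1,\quad \sum_{j=1}^n|q_j|\le2^d,
\]
with arbitrary $b_j$, $v$ and $v_0$, satisfies
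\[
\sup_{x\in\mathcal{B}_R(\R^d)}|f(x)-g(x)|\ge c\,\frac{\sqrt{\log d}}{d^{3/4}}\;n^{-\frac12-\frac3{2d}}\;R,
\]
where $c>0$ is an absolute constant.
\end{theorem}

By Proposition 3 of \citet{dm}, this $f$ has $\|f\|_{\mathcal{R},\mathcal{B}_R(\R^d)}\le1$. Hence \eqref{eq:upper} is also sharp in terms of the $\mathcal{R},\mathcal{U}$-norm. Solving for $n$, the width needed for accuracy $\epsilon\le c\,d^{-3d}$ on the unit ball is of order $d^{-3/2}(\log d)\,\epsilon^{-2d/(d+3)}$.

The target in Theorem~\ref{thm:lower} has a constant multiple of $n$ well separated neurons with Gaussian outer weights. A network of width $n$ has no neuron near most of them, and we construct a test function that detects those and almost annihilates all distant neurons. A test function that is linear in the Gaussian weights would only give the constant $d^{-5/4}$. To gain the missing factor $\sqrt{d\log d}$ we exponentiate it, as in the Riesz products of \citet{halasz} and the multiplicative chaos of \citet{kahane}. The nonlinear terms are controlled through their Hessian, an idea familiar from second order Poincar\'e inequalities \citep{chatterjee}. They are then cancelled by the pigeonhole argument of \citet{beck} and \citet{spencer}, which avoids a factor $\log n$. The proof is in Appendix~\ref{app:lower}.

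\subsection{Links with the approximation of zonoids}

For a probability measure $\mu$ on $\Sp^d$, the function $h_\mu(x)=\int|\ip{\theta}{x}|\,d\mu(\theta)$ is the support function of a zonoid in $\R^{d+1}$. Measures with $n$ atoms correspond to sums of $n$ segments. Let
\[
Z(n,d)=\sup_{\mu}\ \inf_{\mu'}\ \sup_{x\in\Sp^d}|h_\mu(x)-h_{\mu'}(x)|,
\]
where $\mu'$ ranges over probability measures with at most $n$ atoms. Theorem 1 of \citet{siegel} states that $Z(n,d)\le C(d)\,n^{-1/2-3/(2d)}$.

\begin{corollary}\label{cor:zonoid}
For all $d\ge4$ and $n\ge d^{3d}$, we have $Z(n,d)\asymp\eps_{n,d}$. The upper bound is attained with segments of equal length.
\end{corollary}

\section{Conclusion}

For $n\ge d^{3d}$, the worst-case uniform error of sparse approximation by ReLU networks with controlled weights is $\eps_{n,d}$ up to absolute constants. Two questions remain. The first is the order of the error for smaller widths: between $C_0^d$ and $d^{3d}$ we have only an upper bound, and below both thresholds we do not improve \eqref{eq:dm}. The second is whether Theorem~\ref{thm:lower} holds with no restriction on the outer weights.

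\appendix

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

Each $k$-cell contains the open cap of radius $r/2$ around its center and lies in the closed cap of radius $r$. Hence a set of diameter $Cr$ meets at most $C^d$ cells.

\begin{lemma}\label{lem:slab}
Let $q=(d+1)/d$. For nonnegative $u,v\in L^q(\tau)$ and $s>0$,
\[
\iint_{|\ip{\theta}{x}|\le s}u(\theta)v(x)\,d\tau(\theta)\,d\tau(x)\le C\sqrt d\,s\,\|u\|_q\|v\|_q .
\]
\end{lemma}

\begin{proof}
The case $s\ge1/2$ is trivial, and by density we may assume that $u$ is continuous. Let $g$ be a standard Gaussian vector in $\R^{d+1}$ and put $Ah(x)=\E\,h\big((x+sg)/\|x+sg\|\big)$. The Markov operator $A$ preserves $\tau$, so it is a contraction on $L^{d+1}(\tau)$. Since $\mathcal{F}u(y)$ is the uniform limit of $(2\epsilon\rho_d(0))^{-1}\int_{|\ip{\theta}{y}|\le\epsilon}u\,d\tau$ as $\epsilon\to0$,
\[
A\mathcal{F}u(x)=\lim_{\epsilon\to0}\frac1{2\epsilon\rho_d(0)}\int u(\theta)\,\Prob\big(|\ip{\theta}{x+sg}|\le\epsilon\|x+sg\|\big)\,d\tau(\theta).
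\]
Suppose $|\ip{\theta}{x}|\le s\le1/2$. The component of $x+sg$ orthogonal to $\theta$ has length at least $1/2$ with probability at least $1/2$. It is independent of $\ip{\theta}{x+sg}$, which lies in $[-\epsilon/2,\epsilon/2]$ with probability at least $c\epsilon/s$ for small $\epsilon$. Therefore $\int_{|\ip{\theta}{x}|\le s}u\,d\tau\le C\sqrt d\,s\,A\mathcal{F}u(x)$. Integrate against $v$, and apply H\"older's inequality and \eqref{eq:busemann}.
\end{proof}

\noindent\textbf{\textit{Proof of Proposition~\ref{prop:incidence}.}}
Let $\Pi$ be the image of $\mu\otimes\nu$ under $(\theta,x)\mapsto\ip{\theta}{x}$, and put
\[
\Lambda=1+\frac1{Mr^d},\qquad B=\sqrt d\,\Lambda^{2/(d+1)},\qquad s_0=\frac r{\sqrt d}=\frac{\sqrt d}k .
\]

\textit{Step 1: slabs of width at least $s_0$.} Move $\theta$ to a uniform point of the cap of radius $r$ around it. The direction $\zeta$ of the move is uniform in $\Sp^d\cap\theta^\perp$, so $\E\ip{\zeta}{x}^2\le1/d$. With probability at least $3/4$, the quantity $|\ip{\theta}{x}|$ therefore increases by at most $2s_0$. Then move $x$ in the same way. The moved measures have densities bounded by $C^d\Lambda$ and integrals at most $1$. Their $L^{(d+1)/d}$ norms are thus at most $C\Lambda^{1/(d+1)}$, and Lemma~\ref{lem:slab} gives $\Pi([-s,s])\le CB(s+4s_0)$. Let $P_s(t)=s/(\pi(s^2+t^2))$ be the Poisson kernel. Summing over dyadic intervals,
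\begin{equation}\label{eq:poisson}
\int P_s\,d\Pi\le CB\qquad\text{for all } s\ge s_0 .
\end{equation}
Since $\Psi_k^2\le Ck^{-2}s_0P_{s_0}$, this proves the claim with $\kappa=\sqrt d$.

\textit{Step 2: high frequencies.} Let $H$ be the function on $\R$ with Fourier transform $(1-|\xi|)_+e^{-|\xi|}$. It is the convolution of the Fej\'er kernel with $P_1$, so $H(t)\asymp(1+|t|)^{-2}$. We claim that
\begin{equation}\label{eq:sieve}
\Big|\int e^{i\xi t}\,d\Pi(t)\Big|\le\frac{C^dk^{(d+1)/2}}{M}\qquad\text{for } 1/s_0\le|\xi|\le k .
\end{equation}
We include the argument of \citet{bi}, taking $\xi>0$. Let $\chi$ be the uniform probability density on $[-1/\xi,1/\xi]^{d+1}$. Translates of this cube have diameter at most $3r$, so they have $\mu$-mass and $\nu$-mass at most $C^d/M$. For $x\in\Sp^d$ we have $S(x):=\int\chi(y)e^{i\xi\ip{y}{x}}dy=\prod_j\frac{\sin x_j}{x_j}\ge2^{-d-1}$, and
\[
\int e^{i\xi t}\,d\Pi(t)=\int(\mu*\chi)(y)F(y)\,dy,\qquad F(y)=\int\frac{e^{i\xi\ip{y}{x}}}{S(x)}\,d\nu(x).
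\]
The function $\mu*\chi$ is supported in $[-2,2]^{d+1}$, has integral at most $1$, and is bounded by $C^d\xi^{d+1}/M$. So $\|\mu*\chi\|_2^2\le C^d\xi^{d+1}/M$. Expanding the square,
\[
\int_{[-2,2]^{d+1}}|F|^2\le C^d\int|F(y)|^2\prod_jH(y_j)\,dy\le C^d\,(\nu\otimes\nu)\{\|x-x'\|_\infty\le1/\xi\}\le\frac{C^d}M .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:sieve}.

\textit{Step 3: conclusion.} Fix a Schwartz function $J$ whose Fourier transform equals $1$ on $[-1,1]$. Put $J_0(t)=s_0^{-1}J(t/s_0)$ and $H_k(t)=H(kt)$. We have $H_k\le Ck^{-1}P_{1/k}$ and $|J_0|\le CP_{s_0}$, so $|H_k*J_0|\le Ck^{-1}P_{s_0+1/k}$. The Fourier transform of $H_k-H_k*J_0$ is supported in $1/s_0\le|\xi|\le k$ and has $L^1$ norm at most $C$. By \eqref{eq:poisson} and \eqref{eq:sieve},
\[
\int\Psi_k^2\,d\Pi\le\frac C{k^2}\int H_k\,d\Pi\le\frac C{k^3}\Big(B+\frac{C^dk^{(d+3)/2}}M\Big).
\]
Since $B\ge1$, this is the claim with $\kappa=1$. \qed

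\begin{lemma}\label{lem:taylor}
For each $k$-cell $Q$ and each integer $l\ge1$ there is a linear space $E_{Q,l}$ of functions on $Q$, of dimension at most $2^{l+d}$, with the following property. For every $x\in\Sp^d$, some $T_x\in E_{Q,l}$ satisfies
\[
|\psi_k(\ip{\theta}{x})-T_x(\theta)|\le C^d2^{-l}\,\Psi_k(\ip{\theta}{x})\qquad\text{for all }\theta\in Q .
\]
\end{lemma}

\begin{proof}
Let $\theta_Q$ be the center of $Q$. Write $\theta=\theta_Q\cos\zeta_0+e\sin\zeta_0$, with $e$ a unit vector orthogonal to $\theta_Q$ and $0\le\zeta_0\le r$. Let $E_{Q,l}$ consist of the polynomials of degree less than $l$ in the normal coordinates $\zeta_0e\in\R^d$. Its dimension is $\binom{l-1+d}{d}\le2^{l+d}$. Let $T_x$ be the Taylor polynomial of $\psi_k(\ip{\cdot}{x})$ in these coordinates. Then $T_x(\theta)$ is the value at $\zeta_0$ of the Taylor polynomial at $0$ of
\[
U(\zeta)=\psi_k(t(\zeta)),\qquad t(\zeta)=\ip{\theta_Q}{x}\cos\zeta+\ip{e}{x}\sin\zeta .
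\]
By \eqref{eq:dyadic}, $U$ and $ktU$ are trigonometric polynomials of degree at most $3k$ that are bounded by $C/k$ on $\R$. On the complex disc $|\zeta|\le2r$ they are therefore bounded by $Ce^{6kr}/k=Ce^{6d}/k$. On this disc we also have $k|t(\zeta)-t(\zeta_0)|\le Ckr=Cd$. It follows that $|U(\zeta)|\le C^d\Psi_k(t(\zeta_0))$ on the disc. Cauchy's estimates bound the Taylor remainder at $\zeta_0$ by $2^{1-l}$ times this quantity.
\end{proof}

\noindent\textbf{\textit{Proof of Proposition~\ref{prop:width}.}}
Let $\mu=\frac1N\sum_i\delta_{\theta_i}$, let $\nu$ be any probability measure on $X$, and let $M>0$. On a $k$-cell $Q$, define $q_\mu=1/\max\{1,M\mu(Q)\}$, and define $q_\nu$ likewise. The measures $q_\mu\mu$ and $q_\nu\nu$ satisfy the hypothesis of Proposition~\ref{prop:incidence}.

For each cell with $q_\mu<1$, choose the least $l$ for which the factor $C^d2^{-l}$ in Lemma~\ref{lem:taylor} is at most $q_\mu$. The corresponding space has dimension at most $C^dM\mu(Q)$, and these dimensions add up to at most $C^dM$. Do the same for $\nu$, with the roles of $\theta$ and $x$ exchanged. Define a kernel $W(\theta,x)$ as follows:
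\begin{itemize}[leftmargin=5.5mm]
\item if $q_\mu(\theta)\le q_\nu(x)$ and $q_\mu(\theta)<1$, it is the Taylor approximation of $\psi_k(\ip{\theta}{x})$ in $\theta$;
\item if $q_\nu(x)<q_\mu(\theta)$, it is the Taylor approximation in $x$;
\item if $q_\mu(\theta)=q_\nu(x)=1$, it is zero.
\end{itemize}
For $\theta$ in a fixed cell, the first condition depends on $x$ only, so the first part of $W$ has rank at most $C^dM$. The same holds for the second part. Choosing $M=m/C^d$ with a suitable $C$, the rank of $W$ is at most $m/2$. In all three cases
\[
|\psi_k(\ip{\theta}{x})-W(\theta,x)|^2\le C\min\{q_\mu(\theta),q_\nu(x)\}^2\,\Psi_k(\ip{\theta}{x})^2\le Cq_\mu(\theta)q_\nu(x)\Psi_k(\ip{\theta}{x})^2 .
\]
Let $P$ be the orthogonal projection onto the span of the vectors $(W(\theta_i,x))_{i\le N}$, $x\in X$. Proposition~\ref{prop:incidence} gives $\int\ip{(I-P)u_x}{u_x}\,d\nu(x)\le N\delta$, where $\delta$ is a bound of the claimed form and does not depend on $\nu$.

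Apply the minimax theorem to the probability measures on $X$ and the compact convex set $\{0\preceq P\preceq I,\ \operatorname{tr}P\le m/2\}$. It yields a single $P$ in this set with $\ip{(I-P)u_x}{u_x}\le N\delta$ for all $x\in X$. Let $V$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\dim V\le m$ and $\dist(u_x,V)^2\le2N\delta$. \qed

\medskip
In the next two lemmas, $\sigma(t)$ is either $t_+$ or $|t|$, and $h_i(x)=w_i\,\sigma(\ip{\theta_i}{x})$ for $x\in\Sp^d$, where $\theta_i\in\Sp^d$ and $|w_i|\le1$. We write $\gamma=\frac12-\frac3{2d}$, so that $\gamma\ge\frac18$.

\begin{lemma}\label{lem:partial}
There is an absolute constant $C_1$ such that the following holds for $N\ge C_1^d$ and $y^0\in[-1,1]^N$. Some $y\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$, has $\sum_iy_i=\sum_iy^0_i$, and satisfies
\[
\Big\|\sum_{i=1}^N(y_i-y_i^0)h_i\Big\|_\infty\le C\sqrt{\kappa\log d}\;d^{-3/4}N^\gamma,
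\]
where $\kappa=\sqrt d$ in general, and $\kappa=1$ if $N\ge d^{5d/2}$.
\end{lemma}

\begin{proof}
For $k\ge d$, the polynomials of degree at most $k$ on $\Sp^d$ form a space of dimension at most $2\binom{k+d}{d}\le2(2ek/d)^d$. Take $k_0=\lfloor cdN^{1/d}\rfloor$ with $c\le1$ small enough that this is at most $N/100$. Take $C_1$ large enough that $k_0\ge d$ and $N\ge100$. Put $k_j=2^jk_0$.

Let $X_j$ be a $1/(4k_j)$-net of $\Sp^d$ with $|X_j|\le(Ck_j)^d\le N(C2^jd)^d$. By Bernstein's inequality on great circles, every polynomial $P$ of degree at most $2k_j$ has $\|P\|_\infty\le2\max_{X_j}|P|$. Apply Proposition~\ref{prop:width} with $k_j$, $X_j$ and $m_j=2^{-j}N/100$. We have $1+(k_j/d)^d/m_j\le C2^{j(d+1)}$. Multiplying the $i$-th coordinate by $w_i$ does not increase distances. So we obtain a subspace $V_j$ with $\dim V_j\le m_j$ such that, for $x\in X_j$, the component $u_{j,x}$ of $(w_i\psi_{k_j}(\ip{\theta_i}{x}))_i$ orthogonal to $V_j$ satisfies
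\[
\|u_{j,x}\|^2\le C\kappa_jN\sqrt d\,k_0^{-3}\,2^{-j}.
\]
Here $\kappa_j\le\sqrt d$, and $\kappa_j=1$ if $m_j\ge C^dk_j^{(d+3)/2}$.

We apply Lemma~\ref{lem:lm}. We give threshold $0$ to the vector $(1,\dots,1)$, to a basis of $\{(w_iP(\theta_i))_i:\deg P\le k_0\}$, and to a basis of each $V_j$. These are at most $N/25$ vectors. We give $u_{j,x}$ the threshold $t_j=C\sqrt{d(j+\log d)}$, with $C$ large enough that $\sum_j|X_j|e^{-t_j^2/16}\le N/100$. The hypothesis of Lemma~\ref{lem:lm} holds. For the resulting $y$, the polynomial $p_{k_0}$ in \eqref{eq:dyadic} and the linear part of $t_+=(|t|+t)/2$ contribute nothing. Hence
\[
\Big\|\sum_i(y_i-y_i^0)h_i\Big\|_\infty\le\sum_{j\ge0}2t_j\max_{x\in X_j}\|u_{j,x}\|\le Cd^{-3/4}N^\gamma\sum_{j\ge0}2^{-j/2}\sqrt{\kappa_j(j+\log d)} .
\]
This proves the claim with $\kappa=\sqrt d$. It also proves the claim with $\kappa=1$ when $d$ is below any absolute constant.

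Now let $N\ge d^{5d/2}$ and let $d$ be large. For $2^j\le d$ we have $k_j\le d^2N^{1/d}$, so
\[
m_j\,k_j^{-(d+3)/2}\ge\frac{N^\gamma}{100\,d^{\,d+4}}\ge\frac{d^{\,d/4-8}}{100}\ge C^d ,
\]
and $\kappa_j=1$. The terms with $2^j>d$ contribute at most $Cd^{-1/4}\sqrt{\log d}$ to the last sum. So the whole sum is at most $C\sqrt{\log d}$.
\end{proof}

\begin{lemma}\label{lem:halving}
Let $n\ge d^{3d}$ and $N=2^Jn$ with $J\ge0$. There is a set $I\subseteq\{1,\dots,N\}$ of size $n$ with
\[
\Big\|\frac1n\sum_{i\in I}h_i-\frac1N\sum_{i=1}^Nh_i\Big\|_\infty\le C\eps_{n,d}.
\]
For $n\ge C_0^d$, where $C_0=(2C_1)^8$, the same holds with the bound $Cd^{1/4}\eps_{n,d}$.
\end{lemma}

\begin{proof}
Suppose $J\ge1$. Start from $y=0$ and apply Lemma~\ref{lem:partial} repeatedly to the coordinates that are not yet $\pm1$, until fewer than $C_1^d$ of them remain. Their number at least halves at each step. Since $\sum_i(y_i+1)/2=N/2$ is an integer, the remaining coordinates can be rounded to $\pm1$ while keeping $\sum_iy_i=0$. Summing geometric series of ratio at most $2^{-1/8}$,
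\[
\Big\|\sum_iy_ih_i\Big\|_\infty\le C\sqrt{\log d}\,\Big(d^{-3/4}N^\gamma+d^{-1/2}\min\{N,d^{5d/2}\}^\gamma\Big)+2C_1^d .
\]
If $N\ge d^{3d}$, then $d^{5d\gamma/2}\le d^{-1/4}N^\gamma$ and $dC_1^d\le Cd^{3d/8}\le CN^\gamma$, so the right side is at most $CN\eps_{N,d}$. If $N\ge C_0^d$, then $dC_1^d\le N^\gamma$, so it is at most $Cd^{1/4}N\eps_{N,d}$.

Keeping the $N/2$ indices with $y_i=1$ changes the average of the $h_i$ by $\frac1N\sum_iy_ih_i$. Repeat this $J$ times and use $\sum_{j\ge1}\eps_{2^jn,d}\le C\eps_{n,d}$.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:upper}.}}
By scaling we may assume $R=1$ and $\|\alpha\|_{\TV}=1$. Draw $N=2^Jn$ independent points $(\omega_i,b_i)$ from $|\alpha|$, and let $a_i\in\{\pm1\}$ be the value of $d\alpha/d|\alpha|$ at $(\omega_i,b_i)$. The neurons are uniformly bounded and $1$-Lipschitz on the unit ball. By the law of large numbers, for large $J$ there is a sample for which $\frac1N\sum_ia_i(\ip{\omega_i}{x}-b_i)_+$ is uniformly within $\eps_{n,d}$ of the integral in \eqref{eq:rep}.

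We have $\ip{\omega_i}{x}-b_i=\ip{(\omega_i,b_i)}{(x,-1)}$, and both vectors have norm at most $\sqrt2$. Apply Lemma~\ref{lem:halving} with $\sigma(t)=t_+$, $\theta_i=(\omega_i,b_i)/\|(\omega_i,b_i)\|$ and $w_i=a_i\|(\omega_i,b_i)\|/\sqrt2$. By homogeneity, passing to the neurons indexed by $I$ changes the network on the unit ball by at most twice the bound of that lemma. \qed

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Preliminaries}

By scaling we take $R=2$. The construction uses small absolute constants $c_0\le1/4$ and $\eta$, and large absolute constants $K\in\mathbb{N}$, $L$ and $d_0$. They are fixed in this order. The generic constants $C,c$ do not depend on $\eta$, $K$, $L$ or $d_0$, and $C_\eta$ denotes a constant that may depend on $\eta$. Put
\[
N=Kn,\qquad s=\frac{N^{-1/d}}L,\qquad p=4d,\qquad D=c_0\,d\log d .
\]
Since $N\ge d^{3d}$, we have $s\le d^{-3}/L$ and $D\le\frac{c_0}3\log N$. We take $d_0$ large enough that, for $d\ge d_0$,
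\begin{equation}\label{eq:large}
D\ge1,\qquad L\le d^{3/10},\qquad s^d\ge N^{-11/10},\qquad \max\{d,D,\log N,1/s\}\le N^{1/100}.
\end{equation}

Let $\mathcal{Z}=\Sp^{d-1}\times[-2,2]$. For $z=(\omega,b)\in\mathcal{Z}$ put $\ell_z(x)=\ip{\omega}{x}-b$. We use the pseudometric $\Delta(z,z')=\min\{\|z-z'\|,\|z+z'\|\}$. Its balls of radius $t\le5$ have normalized measure between $(ct)^d$ and $(Ct)^d$.

Let $w$ be the probability density on $\R^d$ proportional to $(1-\|x\|^2)_+^p$, and let $\mathsf{v}_d$ be the volume of the unit ball. The one-dimensional marginals of $w$ equal $\rho_{9d+1}$. The normalizing integral is at least $2^{-d}(3/4)^p\,\mathsf{v}_d$. Along a chord of the ball, $1-\|x\|^2$ is a product of two affine functions with values in $[0,2]$ and slopes $\pm1$. Leibniz's rule therefore gives, for every unit vector $e$,
\begin{equation}\label{eq:w}
|\partial_e^jw|\le C^dd^j/\mathsf{v}_d,\qquad0\le j\le p .
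\end{equation}

Define an even function $\varphi$, vanishing outside $[-1,1]$, by
\[
\varphi(\sin v)=-\cos^3v\sum_{j=p}^{2p-1}\cos2jv,\qquad|v|\le\pi/2 .
\]

\begin{lemma}\label{lem:profile}
The function $\varphi$ is $Cd^2$-Lipschitz and orthogonal to all polynomials of degree at most $p$. Moreover,
\[
|\varphi(t)|\le\min\{p,1/|t|\},\qquad\|\varphi\|_1\le C\log d,\qquad\|\varphi\|_2^2\asymp d,\qquad\int|t|\varphi(t)\,dt\asymp\frac1d .
\]
\end{lemma}

\begin{proof}
The pointwise and Lipschitz bounds are read off the definition. Together with $|\varphi(0)|=p$, they give the two norm estimates. For continuous $P$,
\[
\int P\varphi=-\frac12\sum_{j=p}^{2p-1}\int_{-\pi}^{\pi}P(\sin v)\cos^4v\,\cos2jv\,dv .
\]
The function $\cos^4v\cos2jv$ is a convex combination of the functions $\cos2lv$ with $|l-j|\le2$. So the integral vanishes for polynomials $P$ of degree at most $p$. For $P(t)=|t|$, use $\int_{-\pi}^\pi|\sin v|\cos2lv\,dv=-4/(4l^2-1)$.
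\end{proof}

For $\theta\in\mathcal{Z}$, put $\phi_\theta(x)=\varphi(\ell_\theta(x)/s)$. This function detects the neuron $\theta$ and almost ignores distant ones.

\begin{lemma}\label{lem:local}
Let $\theta=(\omega',b')\in\mathcal{Z}$.
\begin{enumerate}[label=(\roman*)]
\item If $|b'|\le d^{-1/2}$, then $c_*s^2/\sqrt d\le\int|\ell_\theta|\phi_\theta w\le C_*s^2/\sqrt d$, with absolute constants $c_*,C_*>0$.
\item Let $h(t)=|t|$ or $h(t)=s\varphi(t/s)$. If $z\in\mathcal{Z}$ and $\Delta(z,\theta)\ge8s$, then
\[
\Big|\int h(\ell_z)\,\phi_\theta\,w\Big|\le C^ds^2\Big(\frac s{\Delta(z,\theta)}\Big)^{p-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integral equals $s^2\int|t|\varphi(t)\rho_{9d+1}(b'+st)\,dt$. We have $\rho_{9d+1}(b')\asymp\sqrt d$ and $|\rho_{9d+1}'|\le Cd$. Replacing $b'+st$ by $b'$ gives a term of order $s^2/\sqrt d$ and an error of at most $Cds^3$. The error is negligible because $s\le d^{-3}/L$.

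(ii) Write $z=(\omega,b)$. Since $h$ is even, we may assume $\ip{\omega}{\omega'}\ge0$. It suffices to prove the bound with $\delta=\|z-\theta\|\in[8s,5]$ in place of $\Delta(z,\theta)$. By Lemma~\ref{lem:profile}, $\varphi=\Phi^{(p)}$ for a function $\Phi$ supported in $[-1,1]$ with $|\Phi|\le p2^p/p!$. For any vector $u$ with $\ip{u}{\omega'}=1$, integration by parts gives
\begin{equation}\label{eq:parts}
\int h(\ell_z)\phi_\theta w=(-s)^p\int\Phi(\ell_\theta/s)\,\partial_u^p\big(h(\ell_z)w\big),
\end{equation}
provided $h(\ell_z)$ is smooth in the direction $u$ near the slab $\Sigma=\{\|x\|\le1,\ |\ell_\theta|\le s\}$. This slab has volume at most $C\sqrt d\,s\,\mathsf{v}_d$, and $|h(\ell_z)|\le p\delta$ on it.

If $\|\omega-\omega'\|\ge\delta/4$, we can choose $u$ orthogonal to $\omega$ with $\|u\|\le6/\delta$. Then all derivatives fall on $w$. By \eqref{eq:w} and $d^p/p!\le C^d$, the right side of \eqref{eq:parts} is at most $C^ds\delta(s/\delta)^p$ in absolute value.

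Otherwise $|b-b'|>3\delta/4$. On $\Sigma$, the function $\ell_z$ then has constant sign and $|\ell_z|\ge\delta/2-s\ge3s$. So $h(\ell_z)$ equals $\pm\ell_z$ or $0$ near $\Sigma$. Taking $u=\omega'$ gives the bound $C^ds^{p+1}$, which suffices since $\delta\le5$.
\end{proof}

\subsection{The neurons of the target}

Put $N'=\lceil8\sqrt d\,N\rceil$ and $\Delta_0=c_1N^{-1/d}=c_1Ls$, where $c_1$ is a small absolute constant chosen in the next proof. Define $\beta>0$ and $\lambda$ by
\begin{equation}\label{eq:lambda}
\beta^2=\frac{4D}{N's\|\varphi\|_2^2}\asymp\frac{D}{Nsd^{3/2}},\qquad\lambda=\frac{\beta s^2}{\sqrt d}\asymp\frac{\sqrt D\,s^{3/2}}{d^{5/4}\sqrt N}=\sqrt{c_0}\,L^{-3/2}\,\eps_{N,d}.
\end{equation}
Finally, let $\Xi(t)=t(\cosh t-1)$.

\begin{lemma}\label{lem:points}
There are points $\theta_1,\dots,\theta_{N'}\in\mathcal{Z}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
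\item The first $N$ points have biases in $[-d^{-1/2},d^{-1/2}]$ and are $2\Delta_0$-separated for $\Delta$.
\item If $d\ge d_0$, the kernel $\Gamma(x,y)=\beta^2\sum_{i\le N'}\phi_{\theta_i}(x)\phi_{\theta_i}(y)$ satisfies, for all $\|x\|\le1$,
\[
\Gamma(x,x)\le2D,\qquad\int|\Xi(\Gamma(x,y))|\,w(y)\,dy\le C^ds^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the points independently and uniformly from $\mathcal{Z}$. The number of points with bias in $[-d^{-1/2},d^{-1/2}]$ is binomial with mean in $[4N,5N]$. A given point has another one within distance $2\Delta_0$ with probability at most $N'(C\Delta_0)^d$, which is at most $1/100$ for small $c_1$. By the Chebyshev and Markov inequalities, (i) holds after relabelling with probability at least $0.9$.

Let $d\ge d_0$. Integrating over the bias, for $x,y$ in the unit ball we get $\E\Gamma(x,y)=D\,\bar\Gamma(\|x-y\|)$, where
\[
\bar\Gamma(t)=\|\varphi\|_2^{-2}\int(\varphi*\varphi)(t\zeta/s)\,\rho_{d-1}(\zeta)\,d\zeta .
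\]
We claim that
\begin{equation}\label{eq:cov}
|\bar\Gamma(t)|\le\min\Big\{1,\ \frac{Cs\log^2d}{t\sqrt d},\ C^d\Big(\frac st\Big)^p\Big\}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows from $\rho_{d-1}\le C\sqrt d$ and Lemma~\ref{lem:profile}. For the third we may assume $t\ge8s$, so that the integrand is supported in $|\zeta|\le2s/t\le1/4$. The function $\rho_{d-1}$ is holomorphic and bounded by $C^d$ on the disc $|\zeta|\le1/2$. Since $\varphi*\varphi$ is orthogonal to polynomials of degree less than $p$, we may replace $\rho_{d-1}$ by its Taylor remainder, which is at most $C^d|2\zeta|^p$. This proves \eqref{eq:cov}.

By \eqref{eq:large}, each summand of $\Gamma$ is at most $\beta^2p^2\le CN^{3/100}/N'$ in absolute value. Hoeffding's inequality shows that a deviation of $\frac12N^{-2/5}$ at a fixed pair $(x,y)$ has probability at most $2\exp(-cN^{14/100})$. The kernel $\Gamma$ is $N$-Lipschitz, and there is an $N^{-2}$-net of pairs with at most $\exp(CN^{2/100})$ elements. So with probability at least $0.9$, we have $|\Gamma-\E\Gamma|\le N^{-2/5}$ at all pairs. We fix points for which this and (i) both hold.

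Then $\Gamma(x,x)\le2D$. Since $|\Xi(u)|\le|u|^3e^{|u|}$, we also have, with $t=\|x-y\|$,
\[
|\Xi(\Gamma(x,y))|\le CD^3|\bar\Gamma(t)|\,e^{D|\bar\Gamma(t)|}+CN^{-6/5}e^D .
\]
As $e^D\le N^{1/12}$, the last term is at most $Cs^d$ by \eqref{eq:large}. For the first term, note that a ball of radius $t$ has $w$-measure at most $C^dt^d$. The region $t\le sd^{-1/4}$ contributes at most $C^ds^dd^{-d/4}e^D\le C^ds^d$, because $c_0\le1/4$. Outside this region, \eqref{eq:cov} gives $D|\bar\Gamma(t)|\le Cd^{3/4}\log^3d\le Cd$. The contribution there is at most $C^d\int\min\{1,(s/t)^p\}\,w(y)\,dy\le C^ds^d$.
\end{proof}

Fix these points. For $i\le N$, write $\phi_i=\phi_{\theta_i}$ and $\lambda_i=\beta\int|\ell_{\theta_i}|\phi_iw$, so that $c_*\lambda\le\lambda_i\le C_*\lambda$. At most $(C2^j)^d$ of the points $\theta_1,\dots,\theta_N$ lie within distance $2^{j+1}\Delta_0$ of a given $z\in\mathcal{Z}$. Take $L\ge8/c_1$. Summing Lemma~\ref{lem:local}(ii) over dyadic shells gives, for both choices of $h$,
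\begin{equation}\label{eq:far}
\sum_{i\le N:\ \Delta(z,\theta_i)\ge\Delta_0}\Big|\int h(\ell_z)\phi_iw\Big|\le(C/L)^ds^2 .
\end{equation}
Moreover $\int\phi_i^2w\le Cd^{3/2}s$. So the Gram matrix of $\phi_1,\dots,\phi_N$ in $L^2(w)$ has absolute row sums at most $C^ds$, and
\begin{equation}\label{eq:gram}
\int\Big(\beta\sum_{i\le N}u_i\phi_i\Big)^2w\le\frac{C^d}N\|u\|^2\qquad\text{for all }u\in\R^N .
\end{equation}

\subsection{The test functions}

From now on $\Prob$ is the standard Gaussian measure on $\R^N$. We use Gaussian concentration in two standard forms. For a Borel set $A$, the probability $\Prob(\dist(a,A)>t)$ is at most $e^{-t^2/4}/\Prob(A)$, and it is at most $e^{-t^2/2}$ when $\Prob(A)\ge1/2$.

Fix $S\subseteq\{1,\dots,N\}$. For $a\in\R^N$ and a bounded measurable function $\chi$, put
\begin{gather*}
G_a=\beta\sum_{i\in S}a_i\phi_i,\qquad\Gamma_S(x,y)=\E\,G_a(x)G_a(y),\\
U_a(x)=e^{-\Gamma_S(x,x)/2}\sinh G_a(x)-G_a(x),\qquad X_\chi(a)=\int\chi\,U_a\,w .
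\end{gather*}
Let $\Omega$ be the convex set of those $a$ for which $|G_a|\le\frac1{10}\log N$ on the unit ball.

\begin{lemma}\label{lem:chaos}
Let $d\ge d_0$. Then $\Prob(\Omega)\ge0.9$, and
\begin{equation}\label{eq:variance}
\E X_\chi^2+\E\|\nabla X_\chi\|^2\le C^ds^d\int\chi^2w .
\end{equation}
Suppose also that $|\chi|\le t$ on the unit ball and that $\int\chi^2w\le C\sqrt d\,st^2$. Then, with $\sigma=C^dts^{(d+1)/2}$ for a suitable $C$,
\begin{equation}\label{eq:tail}
\Prob\big(\Omega\cap\{|X_\chi|\ge6\sigma u\}\big)\le e^{-u}\qquad\text{for all }u\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The Gaussian process $G_a$ has variance at most $2D$. Its canonical metric is at most $C\sqrt D\,(d/s)^2\|x-y\|$. Also $d\log(d/s)\le2\log N$ by \eqref{eq:large}. Dudley's entropy bound gives
\[
\E\sup_{\|x\|\le1}|G_a(x)|\le C\sqrt{D\,d\log(d/s)}\le C\sqrt{c_0}\,\log N,
\]
with $C$ independent of $c_0$. We fix $c_0$ so that this is at most $\frac1{100}\log N$. Then $\Prob(\Omega)\ge0.9$.

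The formula for Gaussian exponential moments gives
\[
\E\,U_a(x)U_a(y)=\sinh\Gamma_S(x,y)-\Gamma_S(x,y),\qquad\E\,\ip{\nabla_aU_a(x)}{\nabla_aU_a(y)}=\Xi(\Gamma_S(x,y)).
\]
The Taylor coefficients of $\sinh u-u$ are nonnegative and at most those of $\Xi$. The kernels $\Gamma_S$ and $\Gamma-\Gamma_S$ are positive semidefinite, so the Schur product theorem gives $0\preceq\Gamma_S^j\preceq\Gamma^j$ for all pointwise powers. Hence both kernels above are dominated by $\Xi(\Gamma)$ in the positive semidefinite order. By Lemma~\ref{lem:points}(ii) and Schur's test, $\Xi(\Gamma)$ defines an operator of norm at most $C^ds^d$ on $L^2(w)$. This proves \eqref{eq:variance}.

For $a\in\Omega$ and a unit vector $e\in\R^N$, \eqref{eq:gram} and \eqref{eq:large} give
\[
|\partial_e^2X_\chi(a)|\le\int|\chi|\,|\sinh G_a|\,G_e^2\,w\le C^dtN^{-9/10}\le\sigma .
\]
By \eqref{eq:variance}, the set $\Omega_0=\{a\in\Omega:|X_\chi|\le\sigma,\ \|\nabla X_\chi\|\le\sigma\}$ has measure at least $1/2$ if the constant in $\sigma$ is large. Suppose $a\in\Omega$ and $\dist(a,\Omega_0)\le\sqrt{2u}$. Taylor's formula along a segment, which stays in the convex set $\Omega$, gives $|X_\chi(a)|\le\sigma(1+\sqrt{2u})^2<6\sigma u$. Gaussian concentration now yields \eqref{eq:tail}.
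\end{proof}

\begin{lemma}\label{lem:certificate}
For every $S\subseteq\{1,\dots,N\}$ there is a set $\mathcal{A}_S\subseteq\R^N$ with $\Prob(\mathcal{A}_S)\ge e^{-\eta N}$ and the following property. For all $a',a''\in\mathcal{A}_S$ there is a function $F$ supported in $\mathcal{B}_2(\R^d)$, with $\|F\|_{L^1}$ bounded in terms of $d_0$ only, such that
\begin{align}
\Big|\int|\ell_z|\,F\Big|&\le\delta\lambda&&\text{if $z\in\mathcal{Z}$ and $\Delta(z,\theta_i)\ge\Delta_0$ for all $i\in S$},\label{eq:cert1}\\
\Big|\int|\ell_{\theta_i}|\,F-\lambda_i(a_i'-a_i'')\Big|&\le\delta\lambda&&\text{if $i\in S$},\label{eq:cert2}
\end{align}
where $\delta=C_\eta(C/L)^{d/4}$.
\end{lemma}

\begin{proof}
Assume first that $d\ge d_0$.

\textit{Step 1: a test function for each $a$.} Let $J$ be the uniform probability density on the ball of radius $C_2s$, and put
\[
F_a=(G_a+U_a)w-J*(U_aw).
\]
We have $\E|G_a(x)+U_a(x)|\le e^{-\Gamma_S(x,x)/2}\,\E\cosh G_a(x)=1$. By \eqref{eq:variance} with $\chi=J(y-\cdot)$ and by \eqref{eq:w}, the second moment of $J*(U_aw)(y)$ is at most $(C/C_2)^d\mathsf{v}_d^{-2}$. We fix the absolute constant $C_2$ so that this is at most $(2^d\mathsf{v}_d)^{-2}$. For $L>C_2$, the function $F_a$ is supported in $\mathcal{B}_2(\R^d)$, and so $\E\|F_a\|_{L^1}\le2$.

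Put $\chi_z=|\ell_z|-J*|\ell_z|$. Then
\begin{equation}\label{eq:pairing}
\int|\ell_z|\,F_a=\beta\sum_{i\in S}a_i\int|\ell_z|\phi_iw+X_{\chi_z}(a).
\end{equation}
The function $\chi_z$ is bounded by $C_2s$ and vanishes outside the slab $|\ell_z|\le C_2s$, which has $w$-measure at most $C\sqrt d\,s$. On the unit ball, $|\chi_z-\chi_{z'}|\le C\|z-z'\|$.

\textit{Step 2: a list of random variables.} For $j\ge0$, let $\mathcal{Z}_j$ be a Euclidean $2^{-j}s$-net of $\mathcal{Z}$ of size at most $(C2^j/s)^d=N(CL2^j)^d$. For $j\ge1$ and $z\in\mathcal{Z}_j$, let $z^-$ be a nearest point of $\mathcal{Z}_{j-1}$. We list variables $X_e$, each with two numbers $\sigma_e$ and $u_e\ge1$:
\begin{itemize}[leftmargin=5.5mm]
\item the coordinates $a_1,\dots,a_N$, with $\sigma_e=1$ and $u_e=C_\eta$;
\item $X_{\chi_z}$ for $z\in\mathcal{Z}_0$, and $X_{\chi_z}-X_{\chi_{z^-}}$ for $z\in\mathcal{Z}_j$ with $j\ge1$. At level $j\ge0$ we set $\sigma_e=C^d2^{-j}s^{(d+3)/2}$ and $u_e=C_\eta\,d\,(j+\log L)$.
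\end{itemize}
Each $X_e$ satisfies \eqref{eq:tail} with $\sigma=\sigma_e$. We take $C_\eta$ large enough that $\sum_eu_e\exp(-u_e)\le\eta N/100$.

\textit{Step 3: pigeonhole.} Let $Y_e$ be the integer obtained by rounding $X_e/(6\sigma_eu_e)$ toward zero. By \eqref{eq:tail}, $\E[1_\Omega|Y_e|]\le2\exp(-u_e)$. By Markov's inequality, the event
\[
a\in\Omega,\qquad\|F_a\|_{L^1}\le20,\qquad\sum_eu_e|Y_e|\le\eta N/4
\]
has probability at least $1-0.1-0.1-0.08>1/2$. The number of integer sequences $(y_e)$ with $\sum_eu_e|y_e|\le\eta N/4$ is at most
\[
\exp(\eta N/4)\prod_e\sum_{y\in\mathbb{Z}}\exp(-u_e|y|)\le\exp\Big(\frac{\eta N}4+4\sum_e\exp(-u_e)\Big)\le\exp(0.3\,\eta N).
\]
For large $K$ we have $\eta N\ge2$. So the event has a subset $\mathcal{A}_S$ of measure at least $e^{-\eta N}$ on which every $Y_e$ is constant.

Let $a',a''\in\mathcal{A}_S$ and $F=F_{a'}-F_{a''}$. Then $\|F\|_{L^1}\le40$, and $|X_e(a')-X_e(a'')|\le12\sigma_eu_e$ for all $e$. In particular $\|a'-a''\|_\infty\le C_\eta$. Summing along chains of net points and using continuity in $z$, we obtain for every $z\in\mathcal{Z}$
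\[
|X_{\chi_z}(a')-X_{\chi_z}(a'')|\le C_\eta C^d(\log L)\,s^{(d+3)/2}\le C_\eta(C/L)^{d/4}\lambda .
\]
The last step uses $s^{d/2}=L^{-d/2}N^{-1/2}$ and \eqref{eq:lambda}. Subtract the identities \eqref{eq:pairing} for $a'$ and $a''$. By \eqref{eq:far}, the terms with $\Delta(z,\theta_i)\ge\Delta_0$ add up to at most $C_\eta\beta s^2(C/L)^d=C_\eta\sqrt d\,(C/L)^d\lambda$. This proves \eqref{eq:cert1} and \eqref{eq:cert2}.

If $d<d_0$, take $F_a=G_aw$ and $\Omega=\R^N$. Then \eqref{eq:pairing} holds without its last term, and $\E\|F_a\|_{L^1}\le(\beta^2\sum_i\int\phi_i^2w)^{1/2}\le C\sqrt D$, which is bounded in terms of $d_0$. The same argument applies, with only the coordinates $a_i$ in the list and with $10C\sqrt D$ in place of $20$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:zonoid}}

\noindent\textbf{\textit{Proof of Theorem~\ref{thm:lower}.}}
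Fix $\eta$ so that $20C_*\sqrt\eta\le c_*/16$. Call $S\subseteq\{1,\dots,N\}$ \emph{large} if it omits at most $n+2$ indices. Take $K$ so large that $n+2\le N/4$ and there are at most $e^{\eta N}$ large sets. For each large $S$, Gaussian concentration gives $\Prob(\dist(a,\mathcal{A}_S)>4\sqrt{\eta N})\le e^{-3\eta N}$, and likewise for $-a$. Also $\Prob(|a_1|\ge1/2)>0.6$. By a union bound, there is $a\in\R^N$ such that:
\begin{itemize}[leftmargin=5.5mm]
\item $\|a\|\le2\sqrt N$, and at least $N/2$ coordinates satisfy $|a_i|\ge1/2$;
\item both $a$ and $-a$ are within distance $4\sqrt{\eta N}$ of $\mathcal{A}_S$, for every large $S$.
\end{itemize}
In particular $\sum_{i\in S}a_i^2\ge N/16$ for every large $S$. Define
\[
\alpha=\frac1{4N}\sum_{i=1}^Na_i(\delta_{\theta_i}+\delta_{-\theta_i}),\qquad\text{so that}\qquad f=\frac1{4N}\sum_{i=1}^Na_i|\ell_{\theta_i}|,\qquad\|\alpha\|_{\TV}\le1 .
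\]

Let $g$ be a network as in the statement. We may assume $|f-g|\le1$ on $\mathcal{B}_2(\R^d)$. Neurons with $|b_j|>2$ are affine on this ball, and $t_+=(|t|+t)/2$. So $g$ equals $\frac12\sum_{|b_j|\le2}q_j|\ell_{(\omega_j,b_j)}|$ plus an affine function, which must be bounded by $C2^d$ on the ball. For a suitable $\omega$, that affine function is a combination of the two functions $|\ell_{(\omega,\pm2)}|=2\mp\ip{\omega}{x}$ with coefficients at most $C2^d$. Thus, on the ball,
\[
g=\sum_{j=1}^{n+2}q_j'|\ell_{z_j}|,\qquad z_j\in\mathcal{Z},\qquad\sum_j|q'_j|\le C2^d .
\]
Let $S$ be the set of $i\le N$ with $\Delta(\theta_i,z_j)\ge\Delta_0$ for all $j$. By separation, each $z_j$ excludes at most one index, so $S$ is large. Choose $a',a''\in\mathcal{A}_S$ within distance $5\sqrt{\eta N}$ of $a$ and $-a$ respectively. Then $y=a'-a''$ satisfies $\|y-2a\|\le10\sqrt{\eta N}$, and
\[
\frac1N\sum_{i\in S}\lambda_ia_iy_i\ge\frac{2c_*\lambda}N\sum_{i\in S}a_i^2-\frac{C_*\lambda}N\|a\|\,\|y-2a\|\ge\Big(\frac{c_*}8-20C_*\sqrt\eta\Big)\lambda\ge\frac{c_*\lambda}{16}.
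\]
Let $F$ be given by Lemma~\ref{lem:certificate}. The bound \eqref{eq:cert1} applies to every $z_j$ and to every $\theta_i$ with $i\le N$, $i\notin S$. The bound \eqref{eq:cert2} applies to the remaining $\theta_i$. Hence
\[
\int(f-g)F\ge\frac{c_*\lambda}{64}-C2^d\delta\lambda .
\]
Since $\delta=C_\eta(C/L)^{d/4}$, we can fix an absolute constant $L$ such that $C2^d\delta\le c_*/128$ for all $d\ge4$. This fixes $d_0$, and $\|F\|_{L^1}$ is then bounded by an absolute constant. So $\sup|f-g|$ is at least an absolute constant times $\lambda$. By \eqref{eq:lambda} and $N=Kn$, it is at least an absolute constant times $\eps_{n,d}$. \qed

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{cor:zonoid}.}}
For the upper bound, approximate $h_\mu$ by an empirical average over $2^Jn$ points, as in the proof of Theorem~\ref{thm:upper}. Then apply Lemma~\ref{lem:halving} with $\sigma(t)=|t|$ and $w_i=1$.

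For the lower bound, take $f$ from Theorem~\ref{thm:lower} with width $2n$ and $R=1$. Up to an affine function, $f(x)=\int|\ip{\theta}{(x,-1)}|\,d(\mu_+-\mu_-)(\theta)$, where $\mu_\pm$ are nonnegative measures on $\Sp^d$ whose masses add up to at most $1$. Replace each of $\mu_\pm$ by a best approximation with the same mass and at most $n$ atoms. Since $|t|=2t_+-t$, the result is a network of width $2n$, plus an affine function, whose outer weights have $\ell^1$ norm at most $2$. Its error on the unit ball is at most $\sqrt2\,Z(n,d)$. Theorem~\ref{thm:lower} gives $Z(n,d)\ge c\,\eps_{2n,d}$, and $\eps_{2n,d}\ge\eps_{n,d}/2$. \qed

\end{document}
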